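# The Cost of Repairing Ill-Defined Variables in Linear Systems

Claude

*Autonomous unpublished manuscript*

An ill-defined aggregate is usually repaired by splitting it, but splitting one variable can make its causes ill-defined. We measure this regress in linear systems of $n$ microvariables with coefficients of size at most $1/(4n)$, where aggregates are averages over disjoint groups. The average ambiguity of manipulations can always be reduced to $\varepsilon$ with a number of aggregates independent of $n$. In the worst case, however, that number is a tower of exponentials. For acyclic systems its height has exact order $\varepsilon^{-2/3}$. For any given causal graph among the initial aggregates, we show that the worst-case cost of splitting is governed, up to absolute constants and the top entry of the tower, by an explicit ranking problem on the graph.

**1. The Problem of Variable Repair.** Total cholesterol (TC) adds up low-density lipoproteins (LDL), which promote heart disease, and high-density lipoproteins (HDL), which in the standard example prevent it. Two manipulations that agree on TC may thus disagree in their effects (Spirtes and Scheines 2004). Casini, Moneta, and Capasso (2021) show that such *ill-defined* variables mislead causal search, and they give conditions under which an independent component (IC) representation detects them. They also make two observations. The trouble goes away in a better variable set, one containing HDL and LDL. And a variable is ill-defined only relative to a variable set.

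The natural improvement of their results is a method that goes from detecting ill-defined variables to supplying a better set. One can always pass to the microvariables themselves, but that abandons aggregation. How many variables must a better set contain, if a little ambiguity is tolerated? We answer this question for linear systems in which no single microvariable has a large effect. Our lower bounds allow the researcher complete knowledge of the microsystem, so no advance in detection can circumvent them.

Conditions for exact linear aggregation have long been studied (Theil 1954; Rubenstein et al. 2017; Massidda, Magliacane, and Bacciu 2024). So have approximate abstraction (Beckers, Eberhardt, and Halpern 2020) and estimation with ambiguous treatments (Tsao et al. 2026). The closest quantitative results, however, come from graph theory. Gowers (1997) proved that the regular partitions of Szemerédi (1978) may need a tower of parts. Fox and Lovász (2017) showed that the height has exact order $\varepsilon^{-2}$ for one version of regularity. Garbe and Hladký (2024) proved a lower bound of height of order $\varepsilon^{-1/3}$ when only degrees are regularized, a two-sided relative of our requirement with a different error convention.

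These three theorems concern undirected graphs. Our contribution is to determine how the cost depends on the *causal graph*, with matching bounds for every graph. Acyclicity turns out not to remove the tower, but it lowers the worst-case height from order $\varepsilon^{-2}$ to order $\varepsilon^{-2/3}$. The proofs borrow Szemerédi's mean-square increment, Gowers's nested partitions built from nearly orthogonal sign patterns, and Fox and Lovász's use of pseudorandom layers combined into a stopped random walk.

**2. Splitting Ill-Defined Variables.** Suppose that dairies raise LDL, that olive oil raises HDL, and that the two coefficients are equal. Let fat intake be the sum of dairies and olive oil. A manipulation of fat intake is then unambiguous with respect to TC. Now split TC into HDL and LDL, as the study of heart disease requires. Fat intake becomes ambiguous with respect to both new variables, so it must be split too. After that, an aggregate of food subsidies may be ambiguous with respect to dairies and olive oil, and so on upstream.

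Each step can be expensive. Once an effect has been split into $k$ variables, the determinants of its cause may have exponentially many different profiles of influence on them. Repeated splitting therefore suggests a tower of exponentials.

This does not yet give a lower bound. A researcher who tolerates some ambiguity can stop the regress at a weak link. She can also spread the error over many links, or use groups that cut across the natural ones. To find the true cost, we need to compare all these strategies.

**3. A Graded Framework.** We first fix the class of data-generating processes.

> **System** A *system* consists of a set $U$ of $n$ units and assignments
> $$W_y := \frac1n\sum_{x\in U}K(x,y)\,W_x+S_y\qquad(y\in U),$$
> where the shocks $S_y$ are independent and $|K(x,y)|\le 1/4$. It is *acyclic* if $U$ can be ordered so that $K(x,y)=0$ unless $x$ strictly precedes $y$.

The bound on $K$ ensures a unique solution, even with feedback. Write $(KL)(x,z)=n^{-1}\sum_yK(x,y)L(y,z)$ and $T=K+K^2+\cdots$. Then $W_y=S_y+n^{-1}\sum_xT(x,y)S_x$, so $T$ gives the coefficients of the IC representation.

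A *variable set* is a partition $\mathcal P$ of $U$. Each block $A$ defines the aggregate $I_A$, the average of its determinants $W_x$, $x\in A$. Let $\mathcal P(x)$ be the block containing $x$. Let $K(x,B)$ and $K(A,B)$ be the averages of $K$ over $\{x\}\times B$ and $A\times B$. The assignments give $I_B$ the *response* $n^{-1}\sum_xK(x,B)w_x$ to a setting $w$ of their inputs, plus an averaged shock.

> **Ambiguity** With $x,y$ independent and uniform on $U$, let
> $$\Delta(x,y)=K(x,\mathcal P(y))-K(\mathcal P(x),\mathcal P(y)),\qquad \operatorname{amb}_K(\mathcal P)=\mathbb E\,|\Delta(x,y)|.$$

This grades the notion of an ambiguous manipulation directly. It is not the screening-off condition by which Casini et al. formalize that notion, and it does not involve the distribution of the shocks. Its meaning is given by the following proposition (all proofs are in the appendix).

> **Proposition 1** (i) For $B\in\mathcal P$, let $a(B)$ be the largest difference between the responses of $I_B$ to two settings in $[-1,1]^U$ that agree on every aggregate. Then
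> $$\operatorname{amb}_K(\mathcal P)\le \sum_{B\in\mathcal P}\frac{|B|}{n}\,a(B)\le 2\operatorname{amb}_K(\mathcal P).$$
> (ii) $\frac29\operatorname{amb}_K(\mathcal P)\le\operatorname{amb}_T(\mathcal P)\le\frac{16}9\operatorname{amb}_K(\mathcal P)$.

By (ii), it makes no difference, beyond constants, whether ambiguity is read from direct effects or from the IC representation. Next, we describe the variables with which the researcher starts.

> **Causal graph and repair** A *causal graph* $\mathcal G$ is a directed graph on $\{1,\dots,M\}$, with loops and cycles allowed, together with positive rational weights $\mu_i$ that sum to 1. A *system on* $\mathcal G$ has its units divided into *sectors* $U_i$ of sizes $\mu_in$, with $K=0$ on $U_i\times U_j$ unless $i\to j$. A *repair* is a variable set each of whose blocks lies within one sector.

For instance, TC corresponds to a sector, and replacing it by HDL and LDL is a repair. Finally, write $t_+=\max(t,0)$.

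> **Ranking cost** For an integer $H\ge1$, let
> $$\kappa_{\mathcal G}(H)=\min_{\ell_1,\dots,\ell_M\in\{0,\dots,H-1\}}\ \sum_{i\to j}\mu_i\mu_j\sqrt{\frac{(\ell_j-\ell_i+1)_+}{H}}.$$

One may think of the rank $\ell_i$ as the number of rounds of splitting applied to sector $i$. An edge is free when the cause has been split more often than the effect. Otherwise, it is charged according to the square root of the shortfall. Without the square root and the normalizations, this is the "agony" used to measure hierarchy in networks (Gupte et al. 2011; for other penalties, see Tatti 2017). The function $\kappa_{\mathcal G}(H)$ is nonincreasing, and constant ranks show that it is at most $H^{-1/2}$.

**4. Bounds.** Let $\operatorname{tow}_0(z)=z$ and $\operatorname{tow}_{r+1}(z)=2^{\operatorname{tow}_r(z)}$, and put $\operatorname{tow}(r)=\operatorname{tow}_r(1)$. We begin with what can always be achieved.

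> **Proposition 2: Sufficient number of variables** For every system on $\mathcal G$, every $H\ge1$, and every $0<\gamma\le1$, there is a repair with at most $\operatorname{tow}_{2H}(8M/\gamma)$ blocks and ambiguity at most $\kappa_{\mathcal G}(H)+\gamma$.

Our main result is that, on every graph, no strategy does substantially better in the worst case.

> **Proposition 3: Necessary number of variables** For every $\mathcal G$ and every $H\ge1$, there is a system on $\mathcal G$ with $K\ge0$ in which every repair with at most $\operatorname{tow}(H)$ blocks in each sector has ambiguity at least $2^{-41}\kappa_{\mathcal G}(H)$.

Since $K\ge0$, the example does not rely on canceling paths. To compare the two propositions, let $R_{\mathcal G}(\varepsilon)$ be the least number of blocks that suffices for a repair of ambiguity at most $\varepsilon$ in every system on $\mathcal G$. Let $h_{\mathcal G}(\varepsilon)$ be the least $H$ with $\kappa_{\mathcal G}(H)\le\varepsilon$. Then, for $0<\varepsilon\le1$,

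$$\operatorname{tow}\big(h_{\mathcal G}(2^{41}\varepsilon)-1\big)\ \le\ R_{\mathcal G}(\varepsilon)\ \le\ \operatorname{tow}_{2h_{\mathcal G}(\varepsilon/2)}(16M/\varepsilon).$$

For instance, if $\mathcal G$ is acyclic and its longest directed path has $d$ nodes, then $\kappa_{\mathcal G}(d)=0$, so $2d$ exponentials always suffice. A single sector with a loop has $\kappa_{\mathcal G}(H)=H^{-1/2}$, so the height has order $\varepsilon^{-2}$.

To interpolate between acyclicity and unrestricted feedback, say that $\mathcal G$ has *feedback share at most* $\varphi$ if its nodes can be numbered so that the edges $i\to j$ with $j\le i$ have total weight $\sum\mu_i\mu_j\le\varphi$.

> **Proposition 4: The price of feedback** Let $0\le\varphi\le1$ and $H\ge1$, and put $\lambda=H^{-3/2}+\varphi^{2/3}H^{-1/2}$. Every graph with feedback share at most $\varphi$ has $\kappa_{\mathcal G}(H)\le3\lambda$. Some such graph, with $10^6H^4$ equal sectors, has $\kappa_{\mathcal G}(H)\ge\lambda/15$.

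Hence, for $0<\varepsilon\le1$, the largest height $h_{\mathcal G}(\varepsilon)$ among these graphs is within absolute constant factors of

$$\varepsilon^{-2/3}+\varphi^{4/3}\varepsilon^{-2}.$$

Feedback begins to affect the order of the height when its share exceeds the tolerated ambiguity.

One might blame these costs on a poor choice of initial sectors. Our last result shows that, for acyclic systems, the freedom to regroup all units does not help.

> **Proposition 5: Acyclic systems with arbitrary regrouping** Let $N(\varepsilon)$ be the least number such that every acyclic system has a variable set with at most that many blocks and ambiguity at most $\varepsilon$. For $0<\varepsilon\le1$,
> $$\operatorname{tow}\big(\lfloor2^{-41}\varepsilon^{-2/3}\rfloor\big)\le N(\varepsilon)\le\operatorname{tow}\big(\lceil16\,\varepsilon^{-2/3}\rceil\big).$$

**5. Conclusion.** In the systems studied here, an approximately well-defined variable set of size independent of $n$ always exists. But because ill-definedness is relative to the variable set, repairs propagate, and their worst-case cost is a tower whose height can be read from the causal graph. These are worst-case statements. The examples have very many units, and we have not optimized the constants.

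The restriction to averages over disjoint groups matters. In matrix notation, $\Delta=(1-\Pi)K\Pi$, where $\Pi$ averages over blocks. Allowing overlapping indices with signed weights amounts to allowing any orthogonal projection $\Pi$. Following Arnoldi (1951), let $\Pi_r$ project onto the span of $\mathbf 1,K\mathbf 1,\dots,K^r\mathbf 1$. Then $(1-\Pi_r)K\Pi_r=(\Pi_{r+1}-\Pi_r)K\Pi_r$, and the mean squares of these matrices sum to at most that of $K$. So $\lceil\varepsilon^{-2}\rceil$ such indices suffice. The tower is the cost of requiring macrovariables to be averages, or totals, of separate groups of things.

## Appendix

For a uniform unit $x$ and a given partition, a *companion* $x'$ is a unit drawn uniformly from the block of $x$. The pair $(x,x')$ is exchangeable. Pairs $(x,x')$ and $(y,y')$ are always drawn independently of each other.

*Proof of Proposition 1.* (i) Fix $B$, and write $\Delta(x)$ for $\Delta(x,y)$ with $y\in B$. If $w,w'$ agree on every aggregate, their responses differ by $\mathbb E[\Delta(x)(w_x-w'_x)]$, which is at most $2\mathbb E|\Delta(x)|$. Take $w=\operatorname{sign}\Delta$ and $w'=\Pi w$. Since $\Delta$ averages to zero on each block, the difference is then $\mathbb E|\Delta(x)|$. Now average over $B$.

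(ii) For any $K,L$,
$$(1-\Pi)KL\Pi=[(1-\Pi)K\Pi]\,[L\Pi]+[(1-\Pi)K]\,[(1-\Pi)L\Pi].$$
Since $1-\Pi$ contracts mean squares, each column of $(1-\Pi)K$ has mean absolute value at most $\max|K|$. Hence
$$\operatorname{amb}_{KL}\le\operatorname{amb}_K\max|L|+\max|K|\operatorname{amb}_L.$$
By induction, $\operatorname{amb}_{K^m}\le m4^{1-m}\operatorname{amb}_K$. Ambiguity is a seminorm in the matrix, and $\sum_{m\ge2}m4^{1-m}=7/9$. So $|\operatorname{amb}_T-\operatorname{amb}_K|\le\frac79\operatorname{amb}_K$. QED

*Proof of Proposition 2.* Divide $[-1/4,1/4]$ into $C=\lceil1/\gamma\rceil$ intervals of length at most $\gamma$. Let $\mathcal Q_0$ be the partition into sectors. Two units share a block of $\mathcal Q_{r+1}$ if they share a block of $\mathcal Q_r$ and, for each $B\in\mathcal Q_r$, their values $K(\cdot,B)$ lie in the same interval. The numbers $z_r=4C|\mathcal Q_r|\ge4$ satisfy
$$z_{r+1}\le z_rC^{|\mathcal Q_r|}\le2^{z_r/2}\,2^{z_r/4}\le2^{z_r}.$$
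Thus $|\mathcal Q_r|\le\operatorname{tow}_r(8M/\gamma)$.

Take ranks $\ell_i$ that attain $\kappa_{\mathcal G}(H)$. For $s=0,\dots,H-1$, let the repair $\mathcal P_s$ agree with $\mathcal Q_{\ell_i+s}$ on each $U_i$. It has at most $|\mathcal Q_{2H}|$ blocks. Its $\Delta$ vanishes on $U_i\times U_j$ unless $i\to j$.

Fix an edge $i\to j$, and take expectations over $U_i\times U_j$. Put $K_{a,b}(x,y)=K(\mathcal Q_a(x),\mathcal Q_b(y))$ and $e(r)=\mathbb EK_{r,r}^2$. The sequence $e(r)$ is nondecreasing and lies in $[0,1]$. Let $a=\ell_i+s$, $b=\ell_j+s$, and $g=\ell_j-\ell_i+1$.

If $g\le0$, then $\mathcal Q_a$ refines $\mathcal Q_{b+1}$, so $|\Delta|\le\gamma$. If $g\ge1$, then $|\Delta|\le\gamma+|K_{b+1,b}-K_{a,b}|$. The functions $K_{a,a},K_{a,b},K_{b+1,b},K_{b+1,b+1}$ are conditional expectations of $K$ on successively finer partitions. By Pythagoras,
$$\mathbb E(K_{b+1,b}-K_{a,b})^2\le e(\ell_i+s+g)-e(\ell_i+s).$$
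Summed over $s$, the right side counts each increment of $e$ at most $g$ times, so the sum is at most $g$. By Cauchy–Schwarz, the average over $s$ of $\mathbb E|\Delta|$ is at most $\gamma+\sqrt{g/H}$.

Weighting the edges by $\mu_i\mu_j$, the average ambiguity of the $\mathcal P_s$ is at most $\gamma+\kappa_{\mathcal G}(H)$. Some $s$ achieves this bound. QED

*Proof of Proposition 3.* We construct one matrix and place it on every edge. We then extract ranks from an arbitrary repair and show that each edge pays its ranking cost.

*Step 1: Types.* Let $k_1=2^{30}$ and $k_{r+1}=2^{\sqrt{k_r}/8}$. These are integers. Since $\sqrt k/8\ge48\log_2k$ for $k\ge2^{30}$, we have $k_{r+1}\ge k_r^{48}$. Also, $k_r\ge2^{20}\operatorname{tow}(r)^2$ by induction, because this inequality gives $k_{r+1}\ge2^{128\operatorname{tow}(r)}$.

Let $\Omega_r=\{1,\dots,k_r\}\times\{-1,1\}$ and $N_r=|\Omega_1|\cdots|\Omega_r|$. By induction, $2k_r\le N_r\le k_r^2$. Each unit $x$ has a *type* $(x_1,\dots,x_H)\in\Omega_1\times\dots\times\Omega_H$, whose first $r$ coordinates we denote by $x_{\le r}$. Choose positive integers $m_i$ proportional to $\mu_i$, and let $U_i$ contain $m_i$ units of each type. Below, $x$ and $y$ are independent and uniform in two given sectors, possibly the same one.

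*Step 2: Signs.* For $1\le r<H$, assign a vector $v_p\in\{-1,1\}^{k_r}$ to each $p\in\Omega_1\times\dots\times\Omega_{r+1}$ so that $|v_p\cdot v_q|\le k_r^{3/4}$ whenever $p\ne q$. This is possible because, by Hoeffding's inequality, a random assignment fails with probability at most
$$N_{r+1}^2e^{-\sqrt{k_r}/2}\le(2/e)^{\sqrt{k_r}/2}<1.$$
When $y_r=(a,\sigma)$, put $\xi_r(x,y)=\sigma\,v_{x_{\le r+1}}(a)$. For fixed $x$, the variables $\xi_1,\dots,\xi_{H-1}$ are independent fair signs. For any units $x,\tilde x$,
$$|\mathbb E_y\,\xi_r(x,y)\xi_r(\tilde x,y)|\le k_r^{-1/4}\quad\text{if }x_{\le r+1}\ne\tilde x_{\le r+1}.\tag{1}$$
Call $f(x)f^*(y)$ a *product* if $|f|,|f^*|\le1$. By Cauchy–Schwarz and (1), every product satisfies
$$|\mathbb E\,\xi_rff^*|\le\Big(\mathbb E_y\big(\mathbb E_xf\xi_r\big)^2\Big)^{1/2}\le\big(k_r^{-1/4}+N_{r+1}^{-1}\big)^{1/2}\le2k_r^{-1/8}.\tag{2}$$

*Step 3: The system.* Let $J_0=\{1,\dots,H-1\}$. For a nonempty interval $J\subseteq J_0$, put $b_J=\lceil5\sqrt{|J|}\,\rceil\le6\sqrt{|J|}$. Add up the $\xi_r(x,y)$, $r\in J$, in increasing order, stopping as soon as the sum reaches $\pm b_J$. Let $\chi^J_r(x,y)$ be 1 if step $r$ is taken and 0 otherwise. It depends only on $x_{\le r}$ and $y_{\le r-1}$. Define
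$$Z_J=\frac1{b_J}\sum_{r\in J}\chi^J_r\xi_r.$$
Then $|Z_J|\le1$. For every fixed $x$ and every $r\in J$,
$$\mathbb E_yZ_J(x,y)=0,\qquad \Pr\nolimits_y\big(\chi^J_r(x,y)=0\big)\le|J|/b_J^2\le1/25,\tag{3}$$
where the inequality is Kolmogorov's maximal inequality.

Let $\beta$ map $\Omega_1$ bijectively onto $\{1/N_1,2/N_1,\dots,1\}$. Put $L(x,y)=\beta(x_1)+Z_{J_0}(x,y)$, with $Z_{J_0}=0$ if $H=1$. Set $K=(1+L)/12$ on $U_i\times U_j$ whenever $i\to j$, and $K=0$ elsewhere. Then $0\le K\le1/4$.

*Step 4: Ranks.* Fix a repair with at most $\operatorname{tow}(H)$ blocks in each sector. For $x$ uniform in $U_i$ with companion $x'$, let
$$u_r(i)=\Pr(x_{\le r}\ne x'_{\le r}).$$
This is nondecreasing in $r$, and $u_0(i)=0$. Let $\ell_i$ be the largest $r\le H$ with $u_r(i)\le1/25$.

Each type has probability $1/N_H$. So each block contributes at most $1/N_H$ to the probability that $x$ and $x'$ have the same type, and $1-u_H(i)\le\operatorname{tow}(H)/N_H\le1/2$. Therefore $\ell_i\le H-1$.

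Fix an edge $i\to j$ with $g=\ell_j-\ell_i+1\ge1$. Work on $U_i\times U_j$, and write $\Delta_L=(1-\Pi)L\Pi$, which equals $12\Delta$ there. We claim that
$$\mathbb E|\Delta_L|\ge\frac1{50N_1}\sqrt{g/H}.\tag{4}$$
Since $600N_1<2^{41}$, summing (4) over the edges with weights $\mu_i\mu_j$ proves the proposition.

Suppose first that $\ell_i=0$. By (3), $\mathbb E_y\Delta_L(x,y)$ is the deviation of $\beta(x_1)$ from its block average. Hence
$$\mathbb E|\Delta_L|\ge\tfrac12\mathbb E|\beta(x_1)-\beta(x_1')|\ge\frac{u_1(i)}{2N_1}\ge\frac1{50N_1}.$$
As $g\le H$, this gives (4).

*Step 5: A test function.* Suppose now that $\ell_i\ge1$. Then $J=\{\ell_i,\dots,\ell_j\}$ is an interval of $g$ elements in $J_0$. For functions $E,F$ on $U_i\times U_j$, define
$$\langle E,F\rangle=\mathbb E\big[F(x,y)\big(E(x,y')-E(x',y')\big)\big]=\mathbb E\big[F(x,y)\,((1-\Pi)E\Pi)(x,y)\big].$$
This bilinear form is symmetric, because block averaging is self-adjoint. By (3), $\langle\beta,Z_J\rangle=0$. Since $|Z_J|\le1$,
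$$\mathbb E|\Delta_L|\ge\langle L,Z_J\rangle=\frac1{b_{J_0}b_J}\sum_{t\in J_0}\sum_{r\in J}\big\langle\chi^{J_0}_t\xi_t,\ \chi^J_r\xi_r\big\rangle.\tag{5}$$

Consider a term with $t=r$. By the choice of $J$, we have $u_{r+1}(i)>1/25$ and $u_r(j)\le1/25$. Use the first expression for the form, and condition on $x,x'$. If $x_{\le r+1}=x'_{\le r+1}$, the integrand is zero. Otherwise, it equals $1-\xi_r(x,y)\xi_r(x',y)$ unless one of the following occurs:
$$y_{\le r}\ne y'_{\le r},\qquad\chi^J_r(x,y)=0,\qquad\chi^{J_0}_r(x,y)=0,\qquad\chi^{J_0}_r(x',y)=0.$$
Each event has probability at most $1/25$. On their union, the integrand differs from $1-\xi_r(x,y)\xi_r(x',y)$ by at most 4. By (1), its conditional expectation is at least $1-k_r^{-1/4}-16/25\ge1/4$. So each of the $g$ terms with $t=r$ is at least $u_{r+1}(i)/4\ge1/100$.

Consider next a term with $t\ne r$, and let $m=\max(t,r)$. By symmetry, we may apply $E\mapsto(1-\Pi)E\Pi$ to the argument with the smaller index. That argument is bounded by 1 and depends on $y$ only through $y_{\le m-1}$, so it is a sum of $N_{m-1}$ products. The map sends each product to twice a product. The indicator $\chi_m$ in the other argument is also a sum of $N_{m-1}$ products. By (2), the term has absolute value at most
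$$4N_{m-1}^2k_m^{-1/8}\le4k_{m-1}^{4}k_{m-1}^{-6}=4k_{m-1}^{-2}.$$
At most $2(m-1)$ terms have a given $m$. So all terms with $t\ne r$ together contribute at most $\sum_{m\ge2}8(m-1)k_{m-1}^{-2}<1/200$ in absolute value.

Substituting in (5),
$$\mathbb E|\Delta_L|\ge\frac{g/100-1/200}{36\sqrt{gH}}\ge\frac1{7200}\sqrt{g/H},$$
which implies (4). QED

*Proof of Proposition 4.* For the upper bound, number the nodes as in the definition of feedback share. Let $h=\min(H,\lceil\varphi^{-2/3}\rceil)$, with $h=H$ if $\varphi=0$, and put
$$\ell_i=h-\lceil h(\mu_1+\dots+\mu_i)\rceil.$$
An edge $i\to j$ with $i<j$ is charged only if $\ell_i=\ell_j$. For each $i$, such $j$ have total weight less than $1/h$. The edges with $j\le i$ have total weight at most $\varphi$ and shortfall at most $h$. Hence
$$\kappa_{\mathcal G}(H)\le H^{-1/2}\big(h^{-1}+\varphi\sqrt h\big)\le H^{-1/2}\big(H^{-1}+\varphi^{2/3}+\sqrt2\,\varphi^{2/3}\big)\le3\lambda.$$

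For the lower bound, take $M=10^6H^4$ equal sectors. Include every edge $i\to j$ with $i<j$. Include each edge with $i>j$ independently with probability $\varphi$. By Markov's inequality, the feedback share is at most $\varphi$ with probability at least $1/2$.

Fix any ranks. Let $\ell,\ell'$ be the ranks of two independent uniform nodes, and let $q=\Pr(\ell=\ell')\ge1/H$. In units of $M^{-2}H^{-1/2}$, a pair $i<j$ has expected cost at least 1 if its ranks are equal, and at least $\varphi\sqrt{|\ell_i-\ell_j|}$ otherwise. The expected total cost is therefore at least
$$\frac1{2\sqrt H}\Big(q-\frac1M+\varphi\,\mathbb E\sqrt{|\ell-\ell'|}\Big).\tag{6}$$

By Cauchy–Schwarz, $\ell-\ell'$ takes each value with probability at most $q$. If $q\le1/4$, it follows that $|\ell-\ell'|>1/(8q)$ with probability at least $1/2$, so $\mathbb E\sqrt{|\ell-\ell'|}\ge1/(6\sqrt q)$. Comparing $q$ with $\varphi^{2/3}$ then gives
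$$q+\varphi\,\mathbb E\sqrt{|\ell-\ell'|}\ge\varphi^{2/3}/6.$$
This also holds trivially if $q>1/4$. Since the left side is at least $1/H$ too, it is at least $(H^{-1}+\varphi^{2/3})/7$. Thus (6) is at least $\lambda/14-1/(2M)$.

The random part of the cost is a sum of fewer than $M^2/2$ independent terms in $[0,M^{-2}]$. By Hoeffding's inequality, it falls more than $H^{-3/2}/500$ below its mean with probability at most $e^{-16MH}$. There are $H^M$ choices of ranks, and $H^Me^{-16MH}<1/2$. So some graph with feedback share at most $\varphi$ has
$$\kappa_{\mathcal G}(H)\ge\frac{\lambda}{14}-\frac1{2M}-\frac{H^{-3/2}}{500}\ge\frac\lambda{15}.$$
QED

*Proof of Proposition 5.* For the upper bound, let $H=\lceil(4/\varepsilon)^{2/3}\rceil$, so that $3\le H\le4\varepsilon^{-2/3}$. If $n<H$, use singletons. Otherwise, cut the causal order into $H$ nonempty consecutive sectors of at most $2n/H$ units each. This is a system on the graph with edges $i\to j$ for $i\le j$. Under the ranks $\ell_i=H-i$, only loops are charged, so $\kappa_{\mathcal G}(H)\le2H^{-3/2}\le\varepsilon/2$. Proposition 2 with $\gamma=\varepsilon/2$ gives ambiguity at most $\varepsilon$ with at most $\operatorname{tow}_{2H}(4H^{5/2})\le\operatorname{tow}(4H)$ blocks.

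For the lower bound, let $H=\lfloor2^{-41}\varepsilon^{-2/3}\rfloor$. We may assume $H\ge1$. Let $M$ be a power of 2 with $2H\le M<4H$. Let $\mathcal G$ have $M$ equal sectors and edges $i\to j$ for $i<j$. By (6) with $\varphi=0$, we have $\kappa_{\mathcal G}(H)\ge H^{-3/2}/4$. Proposition 3 gives a system $(U,K)$ in which every repair with at most $\operatorname{tow}(H)$ blocks per sector has ambiguity at least
$$2^{-43}H^{-3/2}>2^{17}\varepsilon.\tag{7}$$

We add units that force any good variable set nearly to respect the sectors. Add a set $V$ of $|U|$ units, divided into equal groups $V_1,\dots,V_M$, and another set $Y$ of $|U|$ units. Let $(\theta_{ia})$ be an $M\times M$ sign matrix with orthogonal rows, which exists because $M$ is a power of 2. Define
$$K^*=\begin{cases}K/10&\text{on }U\times U,\\ \theta_{ia}/40&\text{on }U_i\times V_a,\\ (1+a/M)/8&\text{on }V_a\times Y,\\ 0&\text{elsewhere.}\end{cases}$$
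This is an acyclic system. Suppose that it has a variable set $\mathcal P$ with at most $\operatorname{tow}(H)$ blocks and ambiguity at most $\varepsilon$. With units now uniform on $U\cup V\cup Y$, put
$$D(x,x')=\mathbb E_y\big|K^*(x,\mathcal P(y))-K^*(x',\mathcal P(y))\big|.$$
For companions, $\mathbb ED\le2\varepsilon$.

First, $\mathcal P$ nearly respects the $V_a$. The row averages of $K^*$ equal $(1+a/M)/24$ on $V_a$ and have absolute value at most $1/60$ outside $V$. So $D(x,x')\ge1/(24M)$ whenever $x\in V_a$ and $x'\notin V_a$. The probability that a unit lies in some $V_a$ while its companion lies outside that $V_a$ is thus at most $48M\varepsilon<1/240$.

Second, $\mathcal P$ nearly respects the $U_i$. Fix $x\in U_i$ and $x'\notin U_i$. Let $F$ equal $\theta_{ia}$ on $V_a$ and 0 outside $V$. Then
$$D(x,x')\ge\mathbb E\big[F(y)\big(K^*(x,y')-K^*(x',y')\big)\big].$$
With $y$ in place of $y'$, the right side would equal $1/120$, by orthogonality of the rows and because $K^*(x',\cdot)$ vanishes on $V$ when $x'\notin U$. The substitution changes the integrand by at most 1, and only when $y$ lies in some $V_a$ that does not contain $y'$. Hence $D(x,x')\ge1/240$. By Markov's inequality and exchangeability, companions lie in different classes of $\mathcal S=\{U_1,\dots,U_M,V\cup Y\}$ with probability $u\le960\varepsilon$.

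Finally, let $\mathcal P'$ be the common refinement of $\mathcal P$ and $\mathcal S$, with averaging operator $\Pi'$. For any $f$, the value $\Pi f(x)$ is the mean of $f(x')$, and $\Pi'f(x)$ is its mean given that $x'$ lies in the $\mathcal S$-class of $x$. So $\mathbb E|\Pi f-\Pi'f|\le u/2$ when $|f|\le1/4$. Replacing the three occurrences of $\Pi$ in $K^*\Pi-\Pi K^*\Pi$ one at a time gives
$$\operatorname{amb}_{K^*}(\mathcal P')\le\varepsilon+3u/2\le1441\varepsilon.$$
The set $U\times U$ has probability $1/9$, and $K=10K^*$ on it. Thus $\mathcal P'$ restricts to a repair of $(U,K)$ with at most $\operatorname{tow}(H)$ blocks per sector and ambiguity at most $90\cdot1441\varepsilon<2^{17}\varepsilon$. This contradicts (7). QED

## REFERENCES

Arnoldi, W. E. 1951. "The Principle of Minimized Iterations in the Solution of the Matrix Eigenvalue Problem." *Quarterly of Applied Mathematics* 9:17–29.

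Beckers, S., F. Eberhardt, and J. Y. Halpern. 2020. "Approximate Causal Abstractions." *Proceedings of Machine Learning Research* 115.

Casini, L., A. Moneta, and M. Capasso. 2021. "Variable Definition and Independent Components." *Philosophy of Science* 88:784–95.

Fox, J., and L. M. Lovász. 2017. "A Tight Lower Bound for Szemerédi's Regularity Lemma." *Combinatorica* 37:911–51.

Garbe, F., and J. Hladký. 2024. "A Tower Lower Bound for the Degree Relaxation of the Regularity Lemma." arXiv:2410.05023.

Gowers, W. T. 1997. "Lower Bounds of Tower Type for Szemerédi's Uniformity Lemma." *Geometric and Functional Analysis* 7:322–37.

Gupte, M., P. Shankar, J. Li, S. Muthukrishnan, and L. Iftode. 2011. "Finding Hierarchy in Directed Online Social Networks." In *Proceedings of the 20th International Conference on World Wide Web*.

Massidda, R., S. Magliacane, and D. Bacciu. 2024. "Learning Causal Abstractions of Linear Structural Causal Models." *Proceedings of Machine Learning Research* 244.

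Rubenstein, P. K., S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Schölkopf. 2017. "Causal Consistency of Structural Equation Models." In *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*.

Spirtes, P., and R. Scheines. 2004. "Causal Inference of Ambiguous Manipulations." *Philosophy of Science* 71:833–45.

Szemerédi, E. 1978. "Regular Partitions of Graphs." In *Problèmes combinatoires et théorie des graphes*, 399–401. Paris: CNRS.

Tatti, N. 2017. "Tiers for Peers: A Practical Algorithm for Discovering Hierarchy in Weighted Networks." *Data Mining and Knowledge Discovery* 31:702–38.

Theil, H. 1954. *Linear Aggregation of Economic Relations*. Amsterdam: North-Holland.

Tsao, D., K. Muandet, F. Eberhardt, and E. Perković. 2026. "Lost in Aggregation: The Causal Interpretation of the Instrumental Variable Estimand." arXiv:2601.12120.
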